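# Pseudo Control with Diagonal Weights Guarantees Exactly a $\tan\frac{\pi}{8(n-m)}$ Fraction of the Local $H_\infty$ Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pseudo control turns robust stabilization under unmatched disturbances into an ordinary optimal control problem. It is the robustness mechanism in the constrained reinforcement learning framework of Li et al. This paper determines how much robustness the transformation loses near the equilibrium. Consider a $C^2$ control-affine plant with $n$ states, $m<n$ independent inputs and the disturbance bound $\|d\|\le\gamma\|x\|$. Let $\gamma^*$ be the optimal state-feedback $H_\infty$ margin of its linearization. If $\gamma/\gamma^*<\tan\frac{\pi}{8(n-m)}$, the exact optimal policy is locally robustly stabilizing within the constraints for every sufficiently large pseudo-control weight, whatever the other weights are. For diagonal weights this constant is sharp. Once a larger ratio is allowed, there is a linear plant on which every diagonal tuning is destabilized by an admissible linear disturbance. Once a ratio above $\tan\frac{\pi}{4(n-m)}$ is allowed, every such tuning can be unstable with no disturbance at all. Deleting the disturbance bound from the cost raises the sharp fraction only to $\frac{1}{2(n-m)}$.

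## I. Introduction

Adaptive dynamic programming (ADP) approximates the solution of a Hamilton–Jacobi–Bellman (HJB) equation, whereas robust control naturally leads to a two-player game. Pseudo control avoids the game. The unmatched part of the disturbance is handed to the controller as a fictitious input, and the squared disturbance bound is added to the cost. The fictitious input is discarded after the optimization. Li et al. [1] combine this device with penalties for input saturation and state constraints, and they learn the value function with a single critic. Better learning brings such a scheme closer to the exact optimal policy of the auxiliary problem. We therefore ask how large a disturbance that policy tolerates, compared with a game-based design.

### A. Prior and related works

*Pseudo control:* The optimal control approach was introduced for matched uncertainty in [2] and extended to unmatched uncertainty in [3], [4]. The unmatched results, including [1, Theorem 1], are conditional. They require the state penalty to dominate twice the cost of the optimal pseudo control. This can be tested only after the HJB equation has been solved, and it does not tell us whether suitable weights exist.

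*Robustness of optimal regulators:* Quadratic stabilizability under norm-bounded uncertainty is an $H_\infty$ problem [5]. In the Riccati equation of pseudo control, the disturbance term has the opposite sign, as in the risk-seeking case of [6]. The classical margins of linear quadratic regulators concern perturbations in the input channel [7]. More recent work bounds the closed-loop $H_\infty$ norm through controllability parameters [8], or studies stability and loss of optimality under model mismatch [9]. We know of no earlier result that gives the worst-case ratio between the pseudo-control margin and the optimal one.

*Balanced truncation:* Our gain estimate adapts the proof of the Enns–Glover bound by twice the sum of the Hankel singular values [10], [11]. Truncation of normalized coprime factors is due to Meyer [12], and adding angles in place of distances is familiar from the $\nu$-gap metric [13]. Widely separated real poles are the classical way to make the Enns–Glover bound tight [14]. We connect these tools to pseudo control and construct a plant that defeats all diagonal tunings at once.

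### B. Contribution

Let $N=n-m$. We obtain three results for local stabilization under $\|d\|\le\gamma\|x\|$.

First, Theorem 1 replaces the test on the HJB solution by a condition on the plant: $\gamma<\gamma^*\tan\frac{\pi}{8N}$. A replacement is needed, because the existing test fails near any barrier-penalized smooth boundary that the unmatched disturbance can cross (Proposition 1).

Second, Theorem 2 shows that this constant is optimal for diagonal weights, for all $n>m\ge1$. For $N\ge2$ it also gives robustly stabilizable plants on which every diagonal tuning leaves the undisturbed plant unstable.

Third, we find the exact constant when the disturbance bound in the cost is scaled down or deleted. The improvement is less than a factor $4/\pi$.

Some restriction on the weights is necessary in Theorem 2, since a full weight matrix can encode the solution of the game (Remark 1).

Section II sets up the problem, Section III gives the main results, Section IV works out two examples, and Section V concludes. The longer proofs are in the appendices.

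*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_2$ is the norm of $L_2[0,\infty)$, and $\|\cdot\|_\infty$ is the $H_\infty$ norm. The superscripts $\dagger$ and $\mathsf H$ denote the Moore–Penrose inverse and the conjugate transpose. Symmetric matrices are ordered by $\succ$ and $\succeq$.

## II. Problem formulation

### A. Formulation of the local robust stabilization problem

The plant is
$$\dot x=f(x)+g(x)u+k(x)d(x),\qquad \|d(x)\|\le\gamma\|x\|,\tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, a known $\gamma>0$ and an unknown continuous $d$. Both disturbed examples of [1] use a bound of this form. The constraints are $|u_j|\le\beta$ and $x\in\mathbb X$, where $\mathbb X$ is open and contains the origin.

**Assumption 1.** The functions $f,g,k$ are $C^2$ near the origin, and $f(0)=0$. With $A=\frac{\partial f}{\partial x}(0)$, $B=g(0)$ and $K=k(0)$, the pair $(A,B)$ is stabilizable and $\operatorname{rank}B=m<n$.

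**Definition 1.** A feedback *succeeds* if there is a neighborhood of the origin from which, for every $d$ in (1), all solutions respect the constraints and decay exponentially with common constants. It *fails* if some $d(x)=\Delta x$, with $\Delta$ real and $\|\Delta\|\le\gamma$, makes the origin unstable.

Our benchmark is
$$\gamma^*=\sup\left\{\|(sI-A-BF)^{-1}K\|_\infty^{-1}:\ A+BF\text{ is Hurwitz}\right\}\in(0,\infty].$$
By the bounded real lemma [14], $A+BF$ is Hurwitz with $\gamma\|(sI-A-BF)^{-1}K\|_\infty<1$ if and only if some $X\succ0$ satisfies
$$(A+BF)^\top X+X(A+BF)+XKK^\top X+\gamma^2I\prec0.\tag{2}$$
In that case every continuous feedback $u=Fx+o(\|x\|)$ succeeds. Indeed, $\dot x=(A+BF)x+Kd+o(\|x\|)$ uniformly in $d$, so $x^\top Xx$ decays exponentially on a small ellipsoid on which the constraints hold. Some feedback therefore succeeds whenever $\gamma<\gamma^*$.

### B. Transformation to an optimal control problem

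Let $h=(I-gg^\dagger)k$, $H=h(0)$ and $K_m=B^\dagger K$, so that $K=H+BK_m$.

**Problem 1.** For the auxiliary system $\dot x=f(x)+g(x)u+h(x)v$, minimize
$$\int_0^\infty\Big(\mathcal L(x)+l_0^2\|x\|^2+\theta^2\rho\gamma^2\|x\|^2+\mathcal W(u)+\rho\|v\|^2\Big)dt\tag{3}$$
over controls that respect the constraints and drive $x$ to zero, where
$$\mathcal L(x)=x^\top Qx+\mathcal S(x),\qquad \mathcal W(u)=\sum_{j=1}^m2\beta R_j\int_0^{u_j}\tanh^{-1}(\vartheta/\beta)\,d\vartheta .$$

Here $Q\succ0$, $R=\operatorname{diag}(R_j)\succ0$ and $\rho>0$. The constant $l_0\ge0$ accounts for the matched disturbance. The barrier $\mathcal S\ge0$ vanishes at the origin and is $C^2$ near it. **The cost of [1] is the case $\theta=1$.** We allow $\theta\in[0,1]$ to see what is gained by weakening the disturbance term.

A *design* is a choice of $Q,R,\rho,l_0,\mathcal S$. With $V^*$ the value function, its optimal policies are
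$$u^*=-\beta\tanh\Big(\tfrac1{2\beta}R^{-1}g^\top\nabla V^*\Big),\qquad v^*=-\tfrac1{2\rho}h^\top\nabla V^*.\tag{4}$$
Only $u^*$ is applied to (1), and the design succeeds or fails when $u^*$ does. We call the design *diagonal* if
$$Q_0=Q+l_0^2I+\tfrac12\nabla^2\mathcal S(0)$$
is diagonal. A diagonal $Q$ with the rectangular or circular barriers of [1] gives a diagonal design.

### C. HJB equation near the origin

Put
$$S=Q_0/\rho+\theta^2\gamma^2I,\qquad \bar R=R/\rho.\tag{5}$$
Let $P$ be the unique positive definite solution of
$$A^\top P+PA-P(B\bar R^{-1}B^\top+HH^\top)P+S=0,\tag{6}$$
and let $F=-\bar R^{-1}B^\top P$. The auxiliary closed-loop matrix $A_c=A+BF-HH^\top P$ is Hurwitz. The following lemma is the classical local theory of [15], [16] applied to Problem 1.

**Lemma 1.** Under Assumption 1, $V^*$ is $C^2$ near the origin and $u^*(x)=Fx+o(\|x\|)$.

*Proof.* Minimizing the Hamiltonian over $u$ gives $-\sum_j2\beta^2R_j\log\cosh\frac{(g^\top p)_j}{2\beta R_j}$, where $p$ is the costate. The minimized Hamiltonian is thus $C^2$ near $(0,0)$. Its linearized flow is hyperbolic, with stable subspace $p=2\rho Px$. The local stable manifold is $C^1$, Lagrangian, and contained in the zero level of the Hamiltonian. It is therefore the graph of $\nabla V$ for a local $C^2$ solution $V$ of the HJB equation, with $V(0)=0$ and $\nabla^2V(0)=2\rho P$.

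By the verification inequality, a convergent trajectory that stays in a small ball costs at least $V(x(0))$. The associated feedback attains this value for small $x(0)$. A trajectory that leaves the ball crosses a fixed shell on which the running cost is at least $c(1+\|v\|^2)\ge c'\|\dot x\|$, so it pays a fixed positive amount. Hence $V^*=V$ near the origin. ∎

### D. The existing equivalence condition

Theorem 1 of [1] assumes $\mathcal L>2\rho\|v^*\|^2+\epsilon_s$ with $\epsilon_s>0$, which cannot hold at the origin. Dropping $\epsilon_s$ does not make it a usable condition on the safe set.

**Proposition 1.** Suppose that, near $\bar x\in\partial\mathbb X$:

1. $f,g,h$ are continuous and $\mathbb X=\{\psi<0\}$, where $\psi\in C^1$ and $h^\top\nabla\psi(\bar x)\ne0$;
2. $\mathcal L(x)\to\infty$ uniformly as $\psi(x)\uparrow0$;
3. $V^*$ is a $C^1$ solution of the HJB equation in $\mathbb X$.

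Then $\mathcal L<2\rho\|v^*\|^2$ at points arbitrarily close to $\bar x$.

*Proof.* Suppose that $\mathcal L\ge2\rho\|v^*\|^2$ near $\bar x$. Along $\dot x=f+gu^*+hv$, with any $v$, the HJB equation and (4) give
$$\dot V^*\le-\mathcal L+\rho\|v^*\|^2-2\rho v^{*\top}v\le-\tfrac14\mathcal L+2\rho\|v\|^2 .$$
On $\{\psi\le-1/j\}$, choose a continuous feedback $v$ parallel to $h^\top\nabla\psi$ so that $\dot\psi=\min\{1,-1-j\psi\}$. Since $u^*$ is bounded, $\|v\|$ and $\|\dot x\|$ are bounded near $\bar x$ by a constant $C$ independent of $j$. Solutions that start close to $\bar x$ therefore stay in the neighborhood for a fixed time $t_0>0$.

Fix such an initial state $x_0$ with $-t_0/2<\psi(x_0)<0$. For large $j$ we have $-2/j\le\psi\le-1/j$ on $[t_0/2,t_0]$, so $\int_0^{t_0}\mathcal L\,dt\to\infty$. But $V^*\ge0$ bounds this integral by $4V^*(x_0)+8\rho C^2t_0$, a contradiction. ∎

The transversality in condition 1 occurs in both constrained examples of [1]. We therefore analyze the closed loop directly.

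## III. The exact fraction of the optimal margin

Define
$$c_N(\theta)=\frac1\theta\tan\frac{\arctan\theta}{2N}\quad(\theta>0),\qquad c_N(0)=\frac1{2N}.$$
This function is continuous, and $c_N(1)=\tan\frac{\pi}{8N}$.

### A. Guaranteed margin

**Theorem 1.** Let Assumption 1 hold and let $\gamma<c_N(\theta)\gamma^*$. Fix any $Q,R,l_0,\mathcal S$. If $\theta>0$, the design succeeds for all sufficiently large $\rho$. If $\theta=0$, it succeeds for a suitable $\rho$ after a suitable multiple of $I$ is added to $Q$.

The proof measures how much the auxiliary controller relies on the input that will be discarded. Let $Z$ solve
$$A_c^\top Z+ZA_c+PHH^\top P=0 .$$
In the linear quadratic problem behind (6), $x^\top Zx$ is the part of the optimal cost $x^\top Px$ spent on $v$. Thus $0\preceq Z\prec P$. Write the eigenvalues of $P^{-1}Z$ as $\sin^2\alpha_i$ with $\alpha_i\in[0,\pi/2)$, and set
$$\Theta=2\sum_{i=1}^n\alpha_i,\qquad \epsilon=\|\bar R^{1/2}K_m\|.$$

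**Lemma 2.** If $\Theta<\pi/2$, then $A+BF$ is Hurwitz and
$$\|S^{1/2}(sI-A-BF)^{-1}K\|_\infty^2\le(1+\epsilon)^2\sec^2\Theta+\epsilon^2-1 .$$

**Lemma 3.** For fixed $Q_0$, $R$ and $\theta>0$,
$$\limsup_{\rho\to\infty}\Theta\le2N\arctan(\theta\gamma/\gamma^*).$$

Both lemmas are proved in Appendix A.

*Proof of Theorem 1.* Let $\theta>0$. The hypothesis is equivalent to $2N\arctan(\theta\gamma/\gamma^*)<\arctan\theta$. We have $\epsilon\to0$ as $\rho\to\infty$, and $S\succeq\theta^2\gamma^2I$. For large $\rho$, the two lemmas therefore show that $A+BF$ is Hurwitz and
$$\theta^2\gamma^2\|(sI-A-BF)^{-1}K\|_\infty^2<\theta^2 .$$
Lemma 1 and (2) give success.

For $\theta=0$, choose $\theta'\in(0,1]$ with $\gamma<c_N(\theta')\gamma^*$. Adding $\theta'^2\rho\gamma^2I$ to $Q$ reproduces the cost with parameter $\theta'$. ∎

### B. Plants that defeat every diagonal design

**Theorem 2.** Let $n>m\ge1$, $\theta\in[0,1]$ and $\gamma>c_N(\theta)$. There is a linear plant
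$$\dot x=Ax+Bu+d(x)$$
that satisfies Assumption 1, has $\gamma^*\ge1$, and on which every diagonal design fails, for all $\beta$ and $\mathbb X$. If also $\theta\gamma>\tan\frac{\pi}{4N}$, the plant can be chosen so that every diagonal design fails with $d\equiv0$.

*Proof.* See Appendix B. ∎

The two theorems together determine the fraction.

**Corollary 1.** Consider all plants of dimensions $(n,m)$ that satisfy Assumption 1. The largest $c$ for which $\gamma<c\gamma^*$ always ensures a successful diagonal design is $c_N(\theta)$. For the cost of [1], it is
$$\tan\frac{\pi}{8(n-m)}.$$

Convexity of the tangent gives $c_N(\theta)\le\frac1{2N}<\frac4\pi c_N(1)$. The loss is therefore of order $n-m$ for every $\theta$.

**Remark 1.** If $Q$ may be any matrix computed from the plant, some design succeeds for every $\gamma<\gamma^*$. Take $X$ from (2). By Finsler's lemma, for large $c$,
$$A^\top X+XA+XKK^\top X+\gamma^2I\prec cXBB^\top X .$$
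Hence $P=X$ solves (6) with $\bar R=I/c$ and some $S\succ\gamma^2I$. These weights have the form (5) for large $\rho$, and $F=-cB^\top X$ satisfies (2). This tuning starts from a solution of the $H_\infty$ problem that pseudo control was meant to avoid.

**Remark 2.** By rotating $x$ and $d$, Theorem 2 holds with "diagonal" referring to any prescribed orthonormal basis. It thus covers any $Q_0$ chosen before the plant. For $m=1$, the proof uses diagonality only through inequality (12) below. It then also covers all $Q_0$ whose condition number lies below a bound fixed in advance.

## IV. Illustrative examples

The plants of Appendix B contain a fast state $w$ that acts as the input of the remaining states and dominates $\|x\|$. We illustrate the mechanism by exact calculations on the reduced models, with $\theta=1$. There the disturbance satisfies $|d|\le\gamma|w|$, and the normalized cost is $\int(\tau^2w^2+v^2)\,dt$. The disturbance term in (3) forces $\tau\ge\gamma$, so the pseudo control cannot be made arbitrarily expensive relative to $w$.

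### A. Example 1: One unactuated state

Let $\dot\xi=\xi+w+d$. High-gain feedback tolerates any $\gamma<1$. Pseudo control gives $w=-2\xi/(1+\tau^2)$. Under $d=-\gamma w$, the closed-loop pole is
$$1-\frac{2(1-\gamma)}{1+\tau^2}.$$
It is positive for all $\tau\ge\gamma$ exactly when $\gamma>\sqrt2-1=\tan\frac\pi8$.

### B. Example 2: Instability without a disturbance

Let $\gamma=1/2$ and
$$\dot\xi_1=\xi_1+w-d,\qquad\dot\xi_2=16\xi_2+w+d .$$
The feedback $w=15\xi_1-90\xi_2$ gives the transfer function $(330-105s)/(s^2+58s+166)$ from $d$ to $w$. Its $H_\infty$ norm is below $2$, so this feedback is robustly stabilizing.

For pseudo control, put $c=(1-\tau^2)/(1+\tau^2)$ and $q=8/17$. With $d=0$, the closed-loop matrix has
$$\operatorname{trace}=-\frac{17c(1-q^2)}{1-q^2c^2},\qquad \det=\frac{16\big((2-q^2)c^2-1\big)}{1-q^2c^2}.$$
Since $\tau\ge1/2$, we have $c\le3/5$. The determinant is negative for $0\le c\le3/5$, and the trace is positive for $c<0$. Every tuning is unstable.

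## V. Conclusion

For local stabilization with diagonal weights, the pseudo-control transformation of [1] guarantees the fraction $\tan\frac{\pi}{8(n-m)}$ of the optimal $H_\infty$ margin and no more. The limit applies to the exact optimal policy, so learning that policy more accurately does not remove it. Our guarantee is local, and the certified neighborhood may shrink as $\rho$ grows. The fraction attainable on a prescribed region of initial states remains open.

## Appendix A: Proofs of Lemmas 2 and 3

### Proof of Lemma 2

Change state coordinates so that $P=I$ and $Z=\operatorname{diag}(\sin^2\alpha_i)$. This preserves $K=H+BK_m$ and the norm to be bounded. Let $\mathcal A=A_c^\top$ and $E=[H,\ B\bar R^{-1/2},\ S^{1/2}]$. The equations for $P$ and $Z$ become
$$\mathcal A+\mathcal A^\top=-EE^\top,\qquad\mathcal AZ+Z\mathcal A^\top=-HH^\top.\tag{7}$$
Define $M(s)=I-H^\top(sI-A_c)^{-1}H$.

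*(i) An angle bound.* Fix a complex unit vector $a$, and let $\Pi_j$ project onto the first $j$ coordinates. For all but finitely many real $\omega$, there are vectors $x_j=\Pi_jx_j$, $j=0,\dots,n$, with
$$\Pi_j\big((\mathcal A-\mathrm i\omega I)x_j+Ha\big)=0 .$$
Put $y_j=(a,0,0)-E^\top x_j$. Multiplying the last equation by $x_j^{\mathsf H}$ and taking real parts gives $\|E^\top x_j\|^2=2\operatorname{Re}x_j^{\mathsf H}Ha$. Hence $\|y_j\|=1$.

Let $e_j$ be the $j$-th coordinate vector. By the equation for $x_{j-1}$, there is a scalar $\zeta$ with
$$\Pi_j\big((\mathcal A-\mathrm i\omega I)x_{j-1}+Ha\big)=\zeta e_j .$$
Subtract this from the equation for $x_j$, multiply by $(x_j-x_{j-1})^{\mathsf H}$, and take real parts. We obtain
$$\|y_j-y_{j-1}\|^2=2\operatorname{Re}(\zeta\,x_j^{\mathsf H}e_j).$$

Now add the two equations instead. For $\delta>0$, let $Z_\delta=Z+\delta I$ and $q=Z_\delta^{-1}(x_j+x_{j-1})$. Then $q=\Pi_jq$, and (7) gives $\mathcal AZ_\delta+Z_\delta\mathcal A^\top\preceq-HH^\top$. Multiplying the sum by $q^{\mathsf H}$ and taking real parts yields
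$$\frac{2\operatorname{Re}(\zeta\,x_j^{\mathsf H}e_j)}{\sin^2\alpha_j+\delta}\le-\|H^\top q\|^2+4\operatorname{Re}q^{\mathsf H}Ha\le4 .$$
Letting $\delta\to0$ gives $\|y_j-y_{j-1}\|\le2\sin\alpha_j$. The spherical distance from $y_{j-1}$ to $y_j$ is therefore at most $2\alpha_j$. By the triangle inequality on the unit sphere,
$$\operatorname{Re}\,a^{\mathsf H}M(\mathrm i\omega)^\top a=\operatorname{Re}\,y_0^{\mathsf H}y_n\ge\cos\Theta .$$

*(ii) Stability.* The function $M$ is analytic on the closed right half-plane, and $M(\infty)=I$. By continuity and the minimum principle, the last inequality holds on that half-plane. Hence $M$ is invertible there, with $\|M(s)^{-1}\|\le\sec\Theta$. Since
$$\det M(s)=\frac{\det(sI-A-BF)}{\det(sI-A_c)},$$
the matrix $A+BF$ is Hurwitz.

*(iii) Gain.* Whenever $\mathrm i\omega x=A_cx+He+Bw$, the first identity in (7) and completion of squares give
$$\|S^{1/2}x\|^2+\|e-H^\top x\|^2\le\|e\|^2+\|\bar R^{1/2}w\|^2.\tag{8}$$
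The case $e=0$ shows that $\|H^\top(\mathrm i\omega I-A_c)^{-1}Bw\|\le\|\bar R^{1/2}w\|$.

For $x=(\mathrm i\omega I-A-BF)^{-1}Kd$, take $e=d+H^\top x$ and $w=K_md$. Then
$$d=M(\mathrm i\omega)e-H^\top(\mathrm i\omega I-A_c)^{-1}Bw,$$
so $\|e\|\le(1+\epsilon)\sec\Theta\,\|d\|$. Substitution in (8) proves the lemma. ∎

### Proof of Lemma 3

Fix $0<\gamma_0<\gamma^*$. Choose $F_0$ such that $A_0=A+BF_0$ is Hurwitz and $\|(sI-A_0)^{-1}K\|_\infty\le1/\gamma_0$. As $\rho\to\infty$, we have $S\to\theta^2\gamma^2I$ and $\bar R\to0$.

*(i) A bound on each angle.* Let $\dot x=A_cx$, $x(0)=x_0$, $u=Fx$ and $\lambda=Px$. Equation (6) gives $\dot\lambda=-A^\top\lambda-Sx$. Since $\lambda$ decays,
$$\lambda(t)=\int_t^\infty e^{A_0^\top(t'-t)}\big(Sx-F_0^\top B^\top\lambda\big)(t')\,dt' .$$
Plancherel's theorem gives $\|K^\top\lambda\|_2\le\gamma_0^{-1}\|Sx-F_0^\top B^\top\lambda\|_2$. Put
$$V_0=x_0^\top(P-Z)x_0=\int_0^\infty(x^\top Sx+u^\top\bar Ru)\,dt .$$
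Then $\|Sx\|_2^2\le\|S\|V_0$ and $\|B^\top\lambda\|_2^2=\|\bar Ru\|_2^2\le\|\bar R\|V_0$. Since $H^\top\lambda=K^\top\lambda-K_m^\top B^\top\lambda$, we obtain, uniformly in $x_0$,
$$x_0^\top Zx_0=\|H^\top\lambda\|_2^2\le\big(\theta\gamma/\gamma_0+o(1)\big)^2x_0^\top(P-Z)x_0 .$$
Thus $\tan\alpha_i\le\theta\gamma/\gamma_0+o(1)$ for every $i$.

*(ii) At least $m$ angles tend to zero.* The competitor $u=F_0x$, $v=0$ shows that $P$ stays bounded. By (6), $\rho PBR^{-1}B^\top P$ is bounded, so $PB\to0$. Hence the $m$ smallest eigenvalues of $P$ tend to zero.

Let $\hat Z=P^{-1/2}ZP^{-1/2}$. Taking traces in (7) and returning to the original coordinates gives
$$\theta^2\gamma^2\operatorname{tr}(\hat ZP^{-1})\le\operatorname{tr}(\hat ZP^{-1/2}SP^{-1/2})\le\operatorname{tr}(H^\top PH)=O(1).$$
The compression of $\hat Z\succeq0$ to the span of the corresponding $m$ eigenvectors of $P$ therefore tends to zero. By the Courant–Fischer theorem, so do the $m$ smallest eigenvalues of $\hat Z$.

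Apply (i) to the other $N$ angles and let $\gamma_0\uparrow\gamma^*$. ∎

## Appendix B: Proof of Theorem 2

Choose $\gamma'\in(c_N(\theta),\gamma)$. For the last assertion of the theorem, also require $\theta\gamma'>\tan\frac\pi{4N}$. Put $\kappa=\gamma'/\gamma<1$ and $\varphi_0=\arctan(\theta\gamma')$.

### (i) The reduced model

For $\sigma>1$, let
$$D=\operatorname{diag}(\sigma,\dots,\sigma^N),\qquad b=(1,\dots,1)^\top,\qquad \bar b_i=(-1)^{N-i}.$$
For symmetric $\Xi$, let $Y[\Xi]$ solve $DY+YD=\Xi$. Its entries are $\Xi_{ij}/(\sigma^i+\sigma^j)$. Both $Y[bb^\top]$ and $Y[\bar b\bar b^\top]$ are positive definite, by controllability. For $\eta\ge0$ and $\varphi\in[0,\pi/2]$, define the row vector
$$J_\varphi=-\cos^2\!\varphi\;b^\top Y\big[\cos^2\!\varphi\,bb^\top+\sin^2\!\varphi\,(\bar b\bar b^\top+\eta I)\big]^{-1}.$$

**Lemma 4.** There are $\sigma>1$ and $\eta>0$ such that:

(a) $Y[bb^\top-\kappa(\bar b\bar b^\top+\eta I)]\succ0$.

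(b) For every $\varphi\in[\varphi_0,\pi/2]$, there are $s>0$ and $|\delta|\le\gamma'$ with
$$\det\big(sI-D-(b+\delta\bar b)J_\varphi\big)<0 .$$
If $\varphi_0>\frac\pi{4N}$, one can take $\delta=0$.

*Proof.* First let $\eta=0$ and $\sigma\to\infty$. Then
$$D^{1/2}Y[bb^\top-\kappa\bar b\bar b^\top]D^{1/2}\to\tfrac{1-\kappa}2I,$$
which gives (a).

For (b), introduce the unit vectors $\mathbf c_i=(\cos\varphi,\bar b_i\sin\varphi)$ and $\mathbf e=(1,0)$ in the plane. The entries of $J_\varphi$ are $-\sigma^jz_j\cos\varphi$, where
$$\sum_j\frac{\sigma^j}{\sigma^i+\sigma^j}(\mathbf c_i\cdot\mathbf c_j)z_j=\mathbf c_i\cdot\mathbf e,\qquad i=1,\dots,N.$$
The coefficient matrix converges, uniformly in $\varphi$, to a bounded triangular matrix with diagonal entries $1/2$. So $z$ converges uniformly to the solution $\bar z$ of
$$\bar z_i=2\,\mathbf c_i\cdot\Big(\mathbf e-\sum_{j>i}\bar z_j\mathbf c_j\Big).$$
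Set $\mathbf q_l=(-1)^l\big(\mathbf e-\sum_{j>N-l}\bar z_j\mathbf c_j\big)$. The recursion says that $\mathbf q_l$ is the reflection of $\mathbf q_{l-1}$ across the line spanned by $\mathbf c_{N-l+1}$. These lines have angles $\varphi,-\varphi,\varphi,\dots$, and $\mathbf q_0=\mathbf e$. By induction,
$$\mathbf q_l=\big(\cos2l\varphi,\ (-1)^{l-1}\sin2l\varphi\big).$$

For $l=1,\dots,N$, take $s_l=\sigma^{N-l+1/2}$. The matrix determinant lemma gives
$$\frac{\det(s_lI-D-(b+\delta\bar b)J_\varphi)}{|\det(s_lI-D)|}=(-1)^l\Big(1-\sum_jz_j\cos\varphi\,(1+\delta\bar b_j)\frac{\sigma^j}{\sigma^j-s_l}\Big).$$
The last fraction tends to $1$ for $j>N-l$ and to $0$ otherwise. The right side therefore converges, uniformly in $\varphi$, to
$$\mathbf q_l\cdot(1,\delta\cot\varphi)=\cos2l\varphi+(-1)^{l-1}\delta\cot\varphi\,\sin2l\varphi,\tag{9}$$
extended continuously to $\varphi=0$. We show that (9) can be made negative.

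If $\varphi>\frac\pi{4N}$, take $\delta=0$ and the least $l$ with $2l\varphi>\pi/2$. Then $l\le N$ and $2l\varphi\le\pi$, so (9) is negative.

If $\varphi_0\le\varphi\le\frac\pi{4N}$, take $l=N$ and $\delta=(-1)^N\gamma'$. At $\varphi=\frac\pi{4N}$, (9) equals $-\gamma'\cot\varphi<0$. For smaller $\varphi$, it equals
$$\cos(2N\varphi)\Big(1-\gamma'\,\frac{\tan2N\varphi}{\tan\varphi}\Big).$$
The ratio of tangents is nondecreasing, because its logarithmic derivative is $\frac{4N}{\sin4N\varphi}-\frac2{\sin2\varphi}\ge0$. It equals $1/c_N(\theta)$ at $\frac{\arctan\theta}{2N}\le\varphi_0$. Since $\gamma'>c_N(\theta)$, (9) is again negative.

The minimum of (9) over the finitely many pairs $(l,\delta)$ used is continuous and negative on $[\varphi_0,\pi/2]$. By compactness, one large $\sigma$ works for all $\varphi$. For this $\sigma$, the strict inequalities persist for small $\eta>0$. ∎

### (ii) The plant and its optimal margin

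Fix $\sigma,\eta$ from Lemma 4 and put $G=\kappa(\bar b\bar b^\top+\eta I)^{1/2}\succ0$. Below, $C$ and $c$ denote positive constants independent of $\varepsilon\in(0,1)$ and of the design.

For $m=1$, let $\mu=1/\varepsilon$ and consider
$$\dot\xi=D\xi+bw+Gd_1,\qquad\dot w=\mu(u-w)+\varepsilon d_2.\tag{10}$$
Let $U$ be orthogonal with last column $(1,\dots,1)^\top/\sqrt{N+1}$. Define the state and the disturbance by
$$x=U\begin{bmatrix}\varepsilon G^{-1}\xi\\ w\end{bmatrix},\qquad d=U\begin{bmatrix}d_1\\ d_2\end{bmatrix}.\tag{11}$$
The disturbance matrix is then $\varepsilon I$. Rescaling time turns it into $I$ without changing $\gamma^*$, the optimal feedbacks or stability, so we work with (10). The auxiliary system is (10) with $d_1$ replaced by the pseudo control and $d_2$ deleted.

For $m>1$, append $m-1$ independent scalar systems $\dot w_j=-w_j+u_j+\varepsilon d'_j$. With $u_j=0$, each has gain $\varepsilon<1$. For a diagonal design, (6) splits into blocks. It therefore suffices to treat (10).

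We first show that $\gamma^*\ge1$ for small $\varepsilon$. By Lemma 4(a), $X=Y[bb^\top-G^2/\kappa]^{-1}\succ0$. Put $J_*=-b^\top X$. Along $\dot\xi=(D+bJ_*)\xi+Gd_1$,
$$\frac d{dt}\xi^\top X\xi=-(J_*\xi)^2-\frac{\|GX\xi\|^2}\kappa+2d_1^\top GX\xi\le-(J_*\xi)^2+\kappa\|d_1\|^2 .$$
Thus $D+bJ_*$ is Hurwitz, and the gain from $d_1$ to $J_*\xi$ is at most $\sqrt\kappa$.

In (10), choose the linear feedback for which $y=w-J_*\xi$ obeys
$$\dot y=-y/\varepsilon+\varepsilon d_2-J_*Gd_1 .$$
Then $\dot\xi=(D+bJ_*)\xi+by+Gd_1$, so the closed loop is stable. The gains from $d$ to $y$, $\xi$ and $w$ are at most $C\varepsilon$, $C$ and $\sqrt\kappa+C\varepsilon$, respectively. By (11), the gain from $d$ to $x$ is at most $\sqrt\kappa+C\varepsilon$, which is below $1$ for small $\varepsilon$.

### (iii) The Riccati equation of an arbitrary diagonal design

Take any diagonal design, with weights (5). By (11), the coefficient of $w^2$ in $x^\top Sx$ is $\bar s=\operatorname{tr}S/(N+1)$. Hence
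$$\bar s\ge\theta^2\gamma^2,\qquad\|S\|\le C\bar s.\tag{12}$$
Put $\tau=(\bar s+\bar R)^{1/2}>\theta\gamma$ and divide the cost by $\tau^2$. The pseudo control now has weight $\tau^{-2}$, and $u$ has weight $r=\bar R/\tau^2\in(0,1)$. In the coordinates $(\xi,w)$, write the state weight and the Riccati solution as
$$\begin{bmatrix}S_1&S_2\\ S_2^\top&1-r\end{bmatrix},\qquad\begin{bmatrix}P_1&p\\ p^\top&p_0\end{bmatrix}\succ0 .$$
By (11) and (12), $\|S_1\|\le C\varepsilon^2$ and $\|S_2\|\le C\varepsilon$. Define
$$\Lambda=\mu+\frac{\mu^2p_0}r,\qquad J=-\frac{\mu^2}{r\Lambda}p^\top,\qquad\Gamma=\frac{r\Lambda^2}{\mu^2}.$$
Then $\Lambda\ge1/\varepsilon$ and $\Gamma J=-\Lambda p^\top$. With $d_2=0$, the feedback $u=Fx$ gives $\dot w=-\Lambda(w-J\xi)$. The three blocks of the Riccati equation read
$$\Gamma J^\top J+\tau^2P_1G^2P_1=DP_1+P_1D+S_1,\tag{13}$$
$$(\Lambda I+\tau^2P_1G^2-D)p=P_1b+S_2,\tag{14}$$
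$$\Gamma=1+2b^\top p-\tau^2\|Gp\|^2.\tag{15}$$

We also use an elementary limit. If $D'$, $b'$ and $J$ stay bounded and $\Lambda\to\infty$, then, coefficientwise in $s$,
$$\frac1\Lambda\det\left(sI-\begin{bmatrix}D'&b'\\ \Lambda J&-\Lambda\end{bmatrix}\right)=\det(sI-D'-b'J)+o(1).\tag{16}$$
This follows by dividing the last row by $\Lambda$.

**Lemma 5.** Consider any sequence of diagonal designs with $\varepsilon\to0$ and $\tau\to\tau_\infty\in[\theta\gamma,\infty]$. Then $J\to J_\varphi$, where $\varphi=\arctan(\kappa\tau_\infty)\in[\varphi_0,\pi/2]$.

*Proof.* *Case $\tau_\infty=\infty$.* Since $G\succ0$, (13) gives $\tau^2\|P_1\|^2\le C(\|P_1\|+\varepsilon^2)$. Thus $\tau\|P_1\|\to0$, and (13) then gives $\Gamma\|J\|^2\to0$. So $J\to0$ along the terms with $\Gamma\ge1/2$.

Along the terms with $\Gamma<1/2$ and $\tau\ge1$, (15) gives $\tau\|p\|\ge c$. Positive definiteness gives $\|p\|^2\le p_0\|P_1\|$. Therefore
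$$\|J\|\le\frac{\|p\|}{p_0}\le\frac{\|P_1\|}{\|p\|}\le\frac{\tau\|P_1\|}c\to0 .$$
In both situations $J\to0=J_{\pi/2}$.

*Case $\tau_\infty<\infty$.* The system $\dot\xi=D\xi+bw$, with state $(\xi,w)$ and input $\dot w$, is controllable. It can be steered from $(\xi_0,0)$ to zero in unit time along a path that is linear in $\xi_0$ and independent of $\varepsilon$. The controls $u=w+\varepsilon\dot w$, $v=0$ realize this path at cost at most $C\|\xi_0\|^2$. Hence $P_1$ is bounded.

Equation (14) now gives $p=O(1/\Lambda)$ and $\Lambda p=P_1b+o(1)$. By (15), $\Gamma\to1$, so $J=-b^\top P_1+o(1)$. By (13), every limit point $\bar P$ of $P_1$ satisfies
$$D\bar P+\bar PD=\bar P\,\Xi\,\bar P,\qquad\Xi=bb^\top+\tau_\infty^2G^2.\tag{17}$$

Suppose that $\bar P$ is singular. By (17), its kernel is $D$-invariant and so contains an eigenvector of $D$. Then $D-\Xi\bar P$ has a positive eigenvalue. On the other hand, the auxiliary closed loop is Hurwitz, and it has the form in (16) with $D'=D-\tau^2G^2P_1$ and $b'=b-\tau^2G^2p$. Along a subsequence, its scaled characteristic polynomial converges to $\det(sI-D+\Xi\bar P)$. By Hurwitz's theorem on zeros of limits, this polynomial has no zero in the open right half-plane, a contradiction.

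Thus $\bar P$ is invertible, and (17) gives $\bar P=Y[\Xi]^{-1}$. Since $\tau_\infty^2G^2=\tan^2\!\varphi\,(\bar b\bar b^\top+\eta I)$, we conclude that $J\to J_\varphi$. ∎

### (iv) Failure of all diagonal designs

Suppose that, for each member of a sequence $\varepsilon\to0$, some diagonal design does not fail. Pass to a subsequence on which $\tau$ converges in $[\theta\gamma,\infty]$. By Lemma 5, $J\to J_\varphi$ for some $\varphi\in[\varphi_0,\pi/2]$.

Take $s$ and $\delta$ from Lemma 4(b), and apply the linear disturbance
$$d_1=\delta G^{-1}\bar b\,w,\qquad d_2=0 .$$
It is admissible, because $\|G^{-1}\bar b\|\le1/\kappa$ gives $\|d\|\le(\gamma'/\kappa)|w|\le\gamma\|x\|$. By Lemma 1, the closed loop of (10) with $u^*$ is $C^1$ near the origin, with linearization
$$\begin{bmatrix}D&b+\delta\bar b\\ \Lambda J&-\Lambda\end{bmatrix}.$$
By (16) and Lemma 4(b), its monic characteristic polynomial is negative at $s>0$ once $\varepsilon$ is small. The linearization then has a positive eigenvalue, so the origin is unstable. This contradicts the choice of the designs.

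Hence, for every sufficiently small $\varepsilon$, all diagonal designs fail, while $\gamma^*\ge1$ by (ii). If $\varphi_0>\frac\pi{4N}$, the same argument with $\delta=0$ shows that they all fail with $d\equiv0$. ∎
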